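\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\begin{document}

\title{Approximate Monotonicity of Friction-Dominated Ideal Gas Networks Yields
Two-Scenario Pressure Bounds for Transient Blends: General Analysis and
Application to Hydrogen}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study transient flows of an isothermal ideal gas mixture over an arbitrary
network in the friction-dominated regime, with prescribed time-dependent
compression ratios. For a single gas, pressures are monotone in the withdrawals,
so two extreme scenarios bound all others. This ordering is known to fail when
the composition varies. We prove that it survives up to an explicit factor, for
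solutions with positive pressure and mild regularity. Suppose that the drag
coefficient, which is proportional to the molar mass, varies arbitrarily in space
and time within a factor $(1+\sigma)^2\le4$ of its nominal value. Then two nominal
simulations, with the extreme withdrawals divided and multiplied by $K$, bound
the pressure at every point and time up to the factor $K$, provided that
$\ln K\ge\sigma\sqrt{2Q\ln W}+\sigma^2Q/2+\sigma$. Here $Q$ is the accumulated
frictional loss and $W$ is a ratio of scales, both read off the simulations. Over
all such drag fields the leading term is optimal, constant included, for small
$\sigma$ and large $W$. For stationary scenarios without compressors and small
$\sigma$, we also obtain a factor whose logarithm grows only like the square root
of the logarithm of the horizon. We apply the results to blends of hydrogen and
natural gas, for which the bounds require no tracking of the composition.
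\end{abstract}

\section{Introduction}

A pipeline operator must keep pressures within limits for every demand in some
range. This is a robust feasibility problem with infinitely many constraints
\cite{BGN}. Vuffray, Misra and Chertkov \cite{VMC} showed that in steady
dissipative networks two scenarios suffice, because potentials are monotone in
the withdrawals. They asked for a dynamic form of their argument, which rests on
what they call the Aquarius theorem. For a single gas in the friction-dominated
regime, monotone ordering of transients was established in \cite{ZMVC,MVZ}.

These results require the compared flows to obey the same pipe laws. Hydrogen
blending breaks this requirement. The drag in a pipe is proportional to the molar
mass of the gas in it, and the molar mass is carried by the flow, so different
demands produce different pipe laws. Baker, Kazi and Zlotnik \cite{BKZ} proved,
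for the spatially discretized equations, that monotone ordering holds for uniform
composition and fails in general otherwise. They also observed chaotic responses
numerically. This leaves open whether a few simulations can still guarantee
anything about the pressures of a blend.

Earlier work on perturbed pipe laws is of three kinds. Set containment methods
decide robust feasibility under uncertain roughness for individual stationary
passive networks \cite{ALSV}. Relative energy estimates \cite{EG} control the
effect of perturbed parameters on sufficiently smooth transients of one gas. They
include inertia, but give $L^2$ bounds with constants exponential in time.
Finally, for linear networks, bounded changes of the conductances can change
hitting and mixing times by nearly logarithmic factors \cite{DP}, which warns that
a network can amplify local errors. We know of no earlier pointwise two-scenario
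bound for transient blends.

Our main result, Theorem~\ref{thm:main}, is such a bound. It holds on every graph
and allows flow reversals and time-dependent demands, terminal pressures and
compression ratios. Apart from its range, nothing is assumed about the
composition. The model is isothermal and ideal and neglects inertia and gravity,
as in \cite{BKZ}. The bound is an a priori estimate, and we do not address
existence of solutions. Theorem~\ref{thm:sharp} shows that the margin is
asymptotically optimal in the class of all drag fields with a given small range.

The proof compares two flows through the ratio of their pressures. We first show
that the logarithm of this ratio has Gaussian tails over the gas stored in the
network, and then remove the exceptional set. The tools have known origins. The
pressure equation is a form of Trudinger's homogeneous equation \cite{Tru}. The
entropy identity is of the type used in \cite{MMP}, and our tail bound is a
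nonlinear network analogue of estimates for the R\'enyi divergence between
diffusions with different drifts \cite{CYS}. The last step is the level set
iteration of De Giorgi and Stampacchia \cite{Sta}.

Section~\ref{sec:form} gives the model and the main statements.
Section~\ref{sec:entropy} proves the tail bound. Section~\ref{sec:mono} derives
the pointwise bounds, including those for long horizons, and
Section~\ref{sec:sharp} proves sharpness. Section~\ref{sec:blend} treats hydrogen
blends, and Section~\ref{sec:path} lists open questions.

\section{Formulation and the Main Result}\label{sec:form}

\subsection{Transient Gas Networks with Variable Drag}

Let $G=(V,E)$ be a finite connected graph, with parallel edges allowed, and let
$[0,\tau]$ be the time horizon. Each edge $e$ is a pipe $[0,\ell_e]$ with a
storage constant $s_e>0$. A \emph{state} consists of a pressure $p>0$, a velocity
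$v$ and a \emph{drag} $k>0$, all functions of position and time on each pipe. The
number of moles per unit length is $n=s_ep$ and the molar flow is $\phi=nv$. They
satisfy
\begin{align}
\partial_tn+\partial_x\phi&=0,\label{eq:mass}\\
\partial_x\ln p&=-k\,v|v|.\label{eq:fric}
\end{align}
Eq.~\eqref{eq:fric} is the usual law $\partial_xp^2=-2k\phi|\phi|/s_e^2$.

Each node $i$ has a pressure $p_i(t)$. The pressure at the end of pipe $e$ that
meets $i$ equals $c_{ei}(t)p_i(t)$, where $c_{ei}>0$ is a compression ratio, equal
to $1$ if there is no compressor or regulator. The \emph{production} $q_i(t)$ is
the sum of the flows leaving $i$ into its pipes, so withdrawals are negative. The
pressure is prescribed on a set $T\subset V$ of \emph{terminals}, possibly empty,
and the production is prescribed elsewhere. The \emph{data} of a state are these
prescribed values, the compression ratios and the initial pressure.

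On each rectangle $[0,\ell_e]\times[0,\tau]$ we require that $p$ is continuous and
in $W^{1,1}$, that $v\in L^3$, that $k$ is bounded and measurable, and that
$\phi(\cdot,t)$ is absolutely continuous for almost every $t$. Equations hold
almost everywhere. An integral without limits extends over all pipes.

\subsection{Two-Scenario Bounds}

A \emph{scenario} $(\hat p,\hat v,\hat k)$ is a state with bounded velocity. It is
the flow one simulates, typically that of a single gas. Its \emph{loss rate} and
\emph{accumulated loss} are
\[
\omega=\hat k|\hat v|^3=|\hat v\,\partial_x\ln\hat p|,\qquad
Q=\int_0^\tau\|\omega(\cdot,t)\|_\infty\,dt.
\]
Let $\bar v$ and $\bar k$ be the suprema of $|\hat v|$ and $\hat k$, let
$\underline n=\min\hat n$ and $\underline\ell=\min_e\ell_e$, and let
$N=\max_t\int\hat n\,dx$ be the largest amount of stored gas. Put
\begin{equation}\label{eq:W}
W=\frac N{\underline n}\Big(\frac3{\underline\ell}
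+2\cdot10^6\,\bar k^2\bar v^5\tau\Big)\ge3.
\end{equation}
Both $Q$ and $W$ are dimensionless. If the scenario is at rest, we take any
positive numbers for $Q$ and $\bar v$.

Let $K\ge1$. The data of a state are \emph{$K$-below} those of the scenario if the
compression ratios agree, if $p\le\hat p$ at time $0$ and at the terminals, and if
\[
q_i(t)\le\xi\,\hat q_i(t)\qquad\text{for all }i\notin T\text{ and }\xi\in[1,K].
\]
They are \emph{$K$-above} if the compression ratios agree and the reverse
inequalities hold, with $\xi\in[1/K,1]$.

\begin{thm}[Approximate Monotonicity of Transient Pressures]\label{thm:main}
Let $1<\kappa\le4$ and $\sigma=\sqrt\kappa-1$. Consider a state and a scenario
with $1/\kappa\le k/\hat k\le\kappa$, and let $K\ge K_0$, where
\begin{equation}\label{eq:K}
\ln K_0=\sigma\sqrt{2Q\ln W}+\tfrac12\sigma^2Q+\sigma .
\end{equation}
If the data of the state are $K$-below those of the scenario, then $p\le K\hat p$
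on every pipe throughout $[0,\tau]$. If they are $K$-above, then $p\ge\hat p/K$.
\end{thm}

\begin{cor}[Two Scenarios Certify Robust Feasibility]\label{cor:two}
Fix the initial pressure, the terminal pressures, the compression ratios and a
nominal drag $\hat k$. Let $\underline q_i(t)\le\overline q_i(t)$, $i\notin T$, be
given, and let $1<\kappa\le4$. Suppose that there are scenarios $p^+$ and $p^-$
with productions
\[
q^+=\max(\overline q,\ \overline q/K),\qquad
q^-=\min(\underline q,\ K\underline q),
\]
and that $K\ge K_0$ for both. Then every state with
$\underline q\le q\le\overline q$ and $1/\kappa\le k/\hat k\le\kappa$ satisfies
\[
p^-/K\le p\le Kp^+ .
\]
\end{cor}

The corollary follows because $\min(q^+,Kq^+)=\overline q$ and
$\max(q^-,q^-/K)=\underline q$. Thus the pressure constraints of a robust problem,
one for each history of demands and drags, are implied by constraints on two
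nominal simulations. The size of the network enters \eqref{eq:K} only through
$\ln W$. The next result shows that the leading term cannot be improved.

\begin{thm}[Sharpness of the Margin]\label{thm:sharp}
Fix $Q>0$ and $\delta>0$. There are networks with compressors and stationary
scenarios with $\hat k=1$, accumulated loss $Q$ and arbitrarily large $W$, for each
of which the following holds for all $\kappa$ close enough to $1$.
\begin{enumerate}
\item[(a)] Some state with $1/\kappa\le k\le\kappa$ has the same data as the
scenario and $\max\ln(p/\hat p)\ge(1-\delta)\ln K_0$. Another such state has
$\min\ln(p/\hat p)\le-(1-\delta)\ln K_0$.
\item[(b)] Some state whose drag is a constant in $[1/\kappa,\kappa]$ on each pipe
has data $K$-below those of the scenario for every $K$, and
$\max\ln(p/\hat p)\ge(\frac12-\delta)\ln K_0$.
\end{enumerate}
\end{thm}

Our strategy rests on two observations. The ratio $p/\hat p$ is continuous across
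compressors, so they create no error terms. Moreover, a relative error of order
$\sigma$ in the drag spoils the monotonicity of the friction law only at order
$\sigma^2$.

\section{Concentration of the Pressure Ratio: the Relative Entropy Method}
\label{sec:entropy}

In this section and the next we fix a state and a scenario with
$1/\kappa\le k/\hat k\le\kappa$ and $1<\kappa\le4$, so that $0<\sigma\le1$. For use
on long horizons we let the scenario gain or leak gas along the pipes. That is, we
replace Eq.~\eqref{eq:mass} for the scenario by
\begin{equation}\label{eq:gain}
\partial_t\hat n+\partial_x\hat\phi=\gamma\hat n,
\end{equation}
with $\gamma(x,t)$ bounded. Theorem~\ref{thm:main} concerns $\gamma=0$.

We treat both orderings at once. The upper sign refers to data $K$-below and
$\gamma\ge0$, and the lower sign to data $K$-above and $\gamma\le0$. Here $K>1$.
Write
\[
h=p/\hat p=n/\hat n,\qquad w=\ln h,\qquad D=-(v-\hat v)\,\partial_xw .
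\]
Let $t_*\le\tau$ be the largest time such that $\pm w\le\ln K$ everywhere on
$[0,t_*]$. Since $\pm w\le0$ initially and $w$ is continuous, $t_*>0$.

For equal drags one has $D\ge0$. The first lemma measures the failure of this
inequality.

\begin{lem}[Defect of the Friction Law]\label{lem:defect}
Almost everywhere,
\begin{align}
D&\ge-\tfrac12\sigma^2\omega,\label{eq:D1}\\
D&\ge\sigma\bar v\,|\partial_xw|-25\,\sigma^2\bar k\bar v^3.\label{eq:D2}
\end{align}
\end{lem}

\begin{proof}
Put $\rho=k/\hat k$ and $z=\rho v|v|-\hat v|\hat v|$. By Eq.~\eqref{eq:fric},
$-\partial_xw=\hat kz$ and $D=\hat k(v-\hat v)z$.

For \eqref{eq:D1} we must show $(v-\hat v)z\ge-\frac12\sigma^2|\hat v|^3$. This is
clear for $\hat v=0$. Otherwise homogeneity and a change of signs reduce it to
$\hat v=1$. With $u=\rho v^2$, the product is negative only in two cases. If
$0<v<1<u$, then $1-v\le\frac12(v^{-2}-1)\le\frac12(\kappa/u-1)$, and
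\[
(u-1)(\kappa/u-1)=\kappa+1-u-\kappa/u\le\kappa+1-2\sqrt\kappa=\sigma^2 .
\]
If $0<u<1<v$, then $v-1\le\frac12(v^2-1)\le\frac12(\kappa u-1)$, and
\[
(1-u)(\kappa u-1)\le\frac{(1-u)(\kappa u-1)}u=\kappa+1-\kappa u-1/u\le\sigma^2 .
\]

If $|z|\le24\sigma\bar v^2$, then \eqref{eq:D2} follows from \eqref{eq:D1}. Suppose
that $z>24\sigma\bar v^2$, the case of negative $z$ being symmetric. Since
$|1/\rho-1|\le\kappa-1\le3\sigma$ and $\rho\le4$,
\[
v|v|=\frac{\hat v|\hat v|+z}\rho\ge\hat v|\hat v|+3\sigma\bar v^2
\ge(\hat v+\sigma\bar v)\,|\hat v+\sigma\bar v| .
\]
Hence $v-\hat v\ge\sigma\bar v$ and $D\ge\sigma\bar v|\partial_xw|$.
\end{proof}

Call $\Psi:(0,\infty)\to[0,\infty)$ a \emph{test function} if it is convex, $C^1$
and piecewise $C^2$, and if $\Psi(h)=0$ whenever $\pm\ln h\le0$. Put
$\Pi(h)=h\Psi'(h)-\Psi(h)$.

\begin{lem}[Relative Entropy Inequality]\label{lem:entropy}
For a test function $\Psi$, the function $Y(t)=\int\hat n\,\Psi(h)\,dx$ is
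absolutely continuous, $Y(0)=0$, and for almost every $t\le t_*$
\begin{equation}\label{eq:ent}
Y'\le-\int\hat n\,h^2\Psi''(h)\,D\,dx-\int\hat n\,\gamma\,\Pi(h)\,dx .
\end{equation}
Moreover $\gamma\,\Pi(h)\ge0$.
\end{lem}

\begin{proof}
We have $\Pi'=h\Psi''$ and $\phi-h\hat\phi=\hat nh(v-\hat v)$. Eqs.~\eqref{eq:mass}
and \eqref{eq:gain} therefore give, on each pipe,
\[
\partial_t\big(\hat n\Psi(h)\big)=\Psi'\,\partial_tn-\Pi\,\partial_t\hat n
=-\partial_x\big(\Psi'\phi-\Pi\hat\phi\big)-\hat nh^2\Psi''D-\hat n\gamma\Pi .
\]
All terms are integrable under our regularity assumptions. The compression ratios
agree, so $h$ takes the same value $h_i=p_i/\hat p_i$ at all pipe ends meeting at
node $i$. The first term on the right thus integrates to
\[
\sum_{i\in V}\big(q_i\Psi'(h_i)-\hat q_i\Pi(h_i)\big).
\]
Nodes with $\pm\ln h_i\le0$ contribute nothing, and these include the terminals.

Convexity and $\Psi(1)=0$ give $0\le\Psi(h)\le(h-1)\Psi'(h)$. Hence
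$\Pi(h)=\xi\Psi'(h)$ for some $\xi$ between $1$ and $h$. Since $\pm\Psi'\ge0$, this
shows $\gamma\Pi\ge0$. Each remaining node contributes
$(q_i-\xi\hat q_i)\Psi'(h_i)$, and for $t\le t_*$ the number $\xi$ lies between $1$
and $K^{\pm1}$. By the ordering of the data this contribution is at most $0$.
\end{proof}

\begin{thm}[Tails of the Pressure Ratio]\label{thm:tail}
Let $\lambda>0$ and $Z=\frac12\lambda(\lambda+1)\sigma^2Q$. For $a>0$ and
$t\le t_*$,
\begin{equation}\label{eq:tail}
M(a,t):=\int_{\{\pm w>a\}}\hat n\,dx\le2Ne^{Z-\lambda a}.
\end{equation}
If $|\gamma|\ge\frac12(\lambda+1)\sigma^2\omega$ everywhere, then $e^Z$ may be
replaced by $1+Z$.
\end{thm}

\begin{proof}
Consider
\[
B(h)=\frac{\lambda h^{\lambda+1}+(\lambda+1)h^{-\lambda}}{2\lambda+1}.
\]
It satisfies $B(1)=1$, $B'(1)=0$ and
\[
h^2B''=\lambda(\lambda+1)B,\qquad
hB'=(\lambda+1)(B-h^{-\lambda})=-\lambda(B-h^{\lambda+1}).
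\]
Let $\Psi=B-1$ where $\pm\ln h>0$, and $\Psi=0$ elsewhere. This is a test function.
The two expressions for $hB'$ give $\Pi\ge\lambda\Psi$ for the upper sign and
$-\Pi\ge(\lambda+1)\Psi$ for the lower sign. In both cases
$\gamma\Pi\ge\lambda|\gamma|\Psi$. By \eqref{eq:D1} and \eqref{eq:ent},
\[
Y'\le\int\hat n\Big[\tfrac12\lambda(\lambda+1)\sigma^2\omega\,(\Psi+1)
-\lambda|\gamma|\Psi\Big]dx .
\]
Dropping the last term gives
$Y'\le\frac12\lambda(\lambda+1)\sigma^2\|\omega\|_\infty(Y+N)$, and so
$Y+N\le Ne^Z$. Under the condition on $\gamma$, the terms containing $\Psi$ have a
nonpositive sum, and we get $Y+N\le N(1+Z)$.

Finally, $B\ge\frac12e^{\lambda|w|}$. This is clear for $w\le0$, and for $w\ge0$
\[
(2\lambda+1)Be^{-\lambda w}=\lambda e^w+(\lambda+1)e^{-2\lambda w}
\ge\lambda(1+w)+\tfrac12(1-2\lambda w)=\lambda+\tfrac12 .
\]
Therefore $\frac12e^{\lambda a}M(a,t)\le\int_{\{\pm w>0\}}\hat nB\,dx\le Y+N$.
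\end{proof}

Optimizing \eqref{eq:tail} in $\lambda$ gives a Gaussian tail with variance
$\sigma^2Q$. Even drag errors chosen by an adversary thus accumulate no faster than
a random walk, when the ratio is sampled over the stored gas. The reason is
conservation of mass: a large relative excess of pressure can be built only in a
small volume that draws gas from a much larger one.

\section{Approximate Monotonicity Properties}\label{sec:mono}

The tail bound allows a violation on a set that holds little gas. We now exclude
this by using the gradient term in \eqref{eq:D2}.

\subsection{Pointwise Bounds}

\begin{lem}[Removal of the Exceptional Set]\label{lem:point}
Let $\ln K=a_0+\sigma$ with $a_0>0$. If $M(a_0,t)\le2N/W$ for all $t\le t_*$, then
$t_*=\tau$.
\end{lem}

\begin{proof}
For $a\ge a_0$ put $f=(\pm w-a)_+$ and $\mu(a)=\int_0^{t_*}M(a,t)\,dt$. On
$[0,t_*]$ we have $f\le\sigma\le1$. As a function of $h$,
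\[
\Psi=e^{\pm f}-1\mp f
\]
is a test function with $h^2\Psi''=1$ on $\{f>0\}$, and $\Psi\ge f^2/3$ for
$f\le1$. By \eqref{eq:D2} and Lemma~\ref{lem:entropy}, for $t\le t_*$,
\[
\frac13\int\hat nf^2dx+\sigma\bar v\int_0^t\!\!\int\hat n\,|\partial_xf|\,dx\,dt'
\le25\,\sigma^2\bar k\bar v^3\mu(a).
\]
By \eqref{eq:W}, $M(a,t)\le\frac23\underline n\,\underline\ell$. Hence at each time
$f$ vanishes somewhere on every pipe, and
$\max_xf\le\underline n^{-1}\int\hat n|\partial_xf|\,dx$. For $b>a$ it follows that
\[
(b-a)^3\mu(b)\le\int_0^{t_*}\!\!\int\hat nf^3dx\,dt
\le\Big(\max_{t\le t_*}\int\hat nf^2dx\Big)\int_0^{t_*}\max_xf\,dt
\le C\mu(a)^2,
\]
where $C=1875\,\sigma^3\bar k^2\bar v^5/\underline n$.

Put $d=\sigma/2$ and $a_j=a_0+d(1-2^{-j})$. Again by \eqref{eq:W},
\[
\mu(a_0)\le\frac{2N\tau}W\le\frac{\underline n}{10^6\,\bar k^2\bar v^5}
\le\frac{d^3}{64C}.
\]
Since $\mu(a_{j+1})\le C\,8^{j+1}d^{-3}\mu(a_j)^2$, induction gives
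$\mu(a_j)\le8^{-j}\mu(a_0)$. Thus $\mu(a_0+d)=0$, and by continuity
$\pm w\le\ln K-\sigma/2$ on $[0,t_*]$. If $t_*<\tau$, this contradicts the
maximality of $t_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Data ordered with the factor $K$ are also ordered with any smaller factor, so we
may take $K=K_0$. Put $S=\sigma^2Q$, $a_0=\sqrt{2S\ln W}+S/2$ and
$\lambda=\sqrt{2\ln W/S}$. Then $\ln K=a_0+\sigma$ and $Z-\lambda a_0=-\ln W$.
Theorem~\ref{thm:tail} gives $M(a_0,t)\le2N/W$, and Lemma~\ref{lem:point} gives
$t_*=\tau$.
\end{proof}

\subsection{Long Horizons}

The accumulated loss $Q$ typically grows linearly with $\tau$. If the upper
scenario gains gas, and the lower one leaks it, in proportion to the local loss
rate, then $Q$ enters the factor only through a logarithm.

\begin{cor}[Scenarios with Leaks]\label{cor:leak}
Let $\lambda>0$, and let the scenario satisfy Eq.~\eqref{eq:gain} with
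$\pm\gamma\ge\frac12(\lambda+1)\sigma^2\omega$. Then the upper bound (upper sign)
or lower bound (lower sign) of Theorem~\ref{thm:main} holds with
\[
\ln K_0=\sigma+\frac1\lambda
\ln\Big[W\big(1+\tfrac12\lambda(\lambda+1)\sigma^2Q\big)\Big].
\]
\end{cor}

\begin{proof}
Take $K=K_0$ and $a_0=\ln K_0-\sigma$. The second part of Theorem~\ref{thm:tail}
gives $M(a_0,t)\le2N/W$, and Lemma~\ref{lem:point} applies.
\end{proof}

In the next setting such scenarios can be written down explicitly. Note that only
the scenario is stationary, while the state remains an arbitrary transient.

\begin{cor}[Stationary Scenarios without Compressors]\label{cor:stat}
Suppose that all compression ratios are $1$, and that the scenario is independent
of time, has $\gamma=0$, and has pressures in $[p_0,e^Rp_0]$ with $R\ge1$. Let
$\Lambda=9+\ln\big(W(1+Q)\big)$. If $\sigma\sqrt{R\Lambda}\le\frac12$, then
Theorem~\ref{thm:main} holds with
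\[
\ln K_0=4\sigma\sqrt{R\Lambda}+\sigma .
\]
\end{cor}

\begin{proof}
Put $\theta=\sigma\sqrt{\Lambda/R}$, so that $\theta\le\theta R\le\frac12$. Define
$\tilde p$ by requiring that $\tilde p^{\,2\pm2\theta}$ be an affine function of
$\hat p^2$ and that the map $\hat p\mapsto\tilde p$ fix $p_0$ and $e^Rp_0$. Then
$\chi=(d\tilde p^2/d\hat p^2)^{1/2}$ is a constant multiple of
$\tilde p^{\,\mp\theta}$. It equals $1$ somewhere by the mean value theorem, so
$e^{-\theta R}\le\chi\le e^{\theta R}$. Integrating from $p_0$ gives the same bounds
for $\tilde p/\hat p$. Now multiply $\tilde p$, and with it $\chi$, by
$e^{\pm\theta R}$. Both $\chi$ and $\tilde p/\hat p$ then lie between $1$ and
$e^{\pm2\theta R}$.

With the flow $\tilde\phi=\chi\hat\phi$, the pressure $\tilde p$ satisfies
Eq.~\eqref{eq:fric} with drag $\hat k$. Since $\hat\phi$ is constant on each pipe,
\[
\partial_x\tilde\phi=\mp\theta\,\tilde\phi\,\partial_x\ln\tilde p
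=\pm\theta\,\hat k|\tilde v|^3\,\tilde n .
\]
This is the hypothesis of Corollary~\ref{cor:leak} with
$\lambda=2\theta/\sigma^2-1$. We have
$\theta/\sigma^2=\Lambda/(\sigma\sqrt{R\Lambda})\ge1$, so
$1/\lambda\le\sigma\sqrt{R/\Lambda}$. Also
$\frac12\lambda(\lambda+1)\sigma^2\le2\theta^2/\sigma^2\le2\Lambda$.

Passing from $\hat p$ to $\tilde p$ increases the velocities and the ratio
$N/\underline n$ by a factor of at most $e^{2\theta R}\le e$. Hence
$\tilde W\le e^6W$ and $\tilde Q\le e^3Q$, and the logarithm in
Corollary~\ref{cor:leak} is at most $\Lambda+\ln(2\Lambda)\le2\Lambda$. That
corollary therefore applies to $\tilde p$ with
$\ln\tilde K=2\sigma\sqrt{R\Lambda}+\sigma$.

Without compressors $\chi$ has a single value $\chi_i$ at each node, so
$\tilde q_i=\chi_i\hat q_i$. Since $K_0=\tilde Ke^{2\theta R}$, data ordered
against $\hat p$ with the factor $K_0$ are ordered against $\tilde p$ with the
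factor $\tilde K$. Thus $\pm\ln(p/\hat p)\le\ln\tilde K+2\theta R=\ln K_0$.
\end{proof}

\section{Sharpness of the Margin: a Tapered Chain of Loops}\label{sec:sharp}

We prove Theorem~\ref{thm:sharp} on a chain of loops of geometrically decreasing
capacity. Low drag on the outward pipes and high drag on the return pipes pump gas
toward the narrow end.

Let $\alpha$ be large and put $L=\alpha Q/2+1$. Divide $[0,L]$ into equal links
$[x_j,x_{j+1}]$ of length $\ell\in[\frac12\alpha^{-2},\alpha^{-2}]$. The points $x_j$
are the nodes, and $x_0=0$ is the only terminal. Link $j$ consists of two parallel
pipes, labeled $+$ and $-$, with storage constant $s_j=e^{-\alpha x_j}$. In this
section the signs refer to these pipes. The scenario is
\[
\hat k=1,\qquad\hat\phi_\pm=\pm s_j,\qquad
\hat p_+^2=1+2(x_{j+1}-x),\qquad\hat p_-^2=1+2(x-x_j).
\]
All nodal pressures are $1$, all productions are $0$, and each pipe has a
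compressor of ratio $\sqrt{1+2\ell}$ at its inlet. Since
$\hat v_\pm=\pm1/\hat p_\pm$, we have $\bar v=\|\omega\|_\infty=1$, and we take
$\tau=Q$.

Constants in $O(\cdot)$ depend only on $Q$, except that those in $O(\varepsilon^2)$
may also depend on $\alpha$. From \eqref{eq:W}, $\ln W=\alpha L+O(\ln\alpha)$, so
\begin{equation}\label{eq:K0}
\ln K_0=\sigma\alpha Q\,\big(1+O(1/\alpha)\big).
\end{equation}
Set $\varepsilon=\sigma(1-\alpha^{-1/2})$. Since $\ln\kappa=2\sigma+O(\sigma^2)$,
any drag satisfying
\begin{equation}\label{eq:adm}
|\ln k|\le\varepsilon\big(2+\alpha^{-1/2}+O(1/\alpha)\big)+O(\varepsilon^2)
\end{equation}
lies in $[1/\kappa,\kappa]$ when $\alpha$ is large and then $\sigma$ is small.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Let $g(y)=\min(\max(y,0),1)$ and
\[
U(x,t)=2\int_{x-\alpha t/2}^xg(y)\,dy,\qquad p_\pm=\hat p_\pm e^{\varepsilon U}.
\]
Then $U$ vanishes at $t=0$ and at $x=0$, and $U(L,Q)=\alpha Q$. Moreover
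\[
\partial_xU=2g(x)-2g(x-\alpha t/2)\in[0,2],\qquad
\partial_tU=\alpha\,g(x-\alpha t/2).
\]
Let $F(x,t)=\int_x^L\partial_t(n_++n_-)\,dy$. On link $j$ set
\[
\phi_\pm(x_j,t)=\pm s_je^{\varepsilon U(x_j,t)}+\tfrac12F(x_j,t)
\]
and extend $\phi_\pm$ along the link by Eq.~\eqref{eq:mass}. Then $\phi_++\phi_-=F$
on every link. As $F$ is continuous and $F(L,t)=0$, the production vanishes at all
nodes other than the terminal. The data are thus those of the scenario.

Write $F(x_j,t)/(2s_j)=\varepsilon m_j(t)+O(\varepsilon^2)$. The storage constant at
$y\ge x_j$ is at most $s_je^{\alpha\ell}e^{-\alpha(y-x_j)}$, and $g$ is nondecreasing
and $1$-Lipschitz. Hence, for $x$ in link $j$,
\[
0\le m_j\le\big(1+O(1/\alpha)\big)\int_0^\infty\alpha e^{-\alpha r}
\big(g(x_j-\alpha t/2)+r\big)\,dr\le g(x-\alpha t/2)+O(1/\alpha).
\]
Along a link, $U$ changes by at most $2\ell$ and $\phi_\pm/s_j$ changes by
$\varepsilon\,O(\alpha\ell)+O(\varepsilon^2)$. Therefore
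\[
\frac{v_\pm}{\hat v_\pm}=\pm\frac{\phi_\pm e^{-\varepsilon U}}{s_j}
=1\pm\varepsilon\big(m_j+O(1/\alpha)\big)+O(\varepsilon^2).
\]
Define the drag by Eq.~\eqref{eq:fric}, that is,
$k_\pm=(1\mp\varepsilon\hat p_\pm^2\partial_xU)(\hat v_\pm/v_\pm)^2$. Then
\[
\ln k_\pm=\mp\varepsilon\big(\partial_xU+2m_j+O(1/\alpha)\big)+O(\varepsilon^2),
\]
and $0\le\partial_xU+2m_j\le2+O(1/\alpha)$, so \eqref{eq:adm} holds. At $x=L$ and
$t=Q$ we have $\ln(p/\hat p)=\varepsilon\alpha Q$. By \eqref{eq:K0} this is at least
$(1-\delta)\ln K_0$ for large $\alpha$. Replacing $\varepsilon$ by $-\varepsilon$ in
the construction gives the second state.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
On link $j$, with $y=x-x_j$, we look for a state of the form
\[
p_\pm=A_j(t)P_\pm(y),\qquad\phi_\pm=s_jA_j(t)f_\pm(y),\qquad
A_j(t)=e^{\varepsilon(\alpha t/2+x_j-L-1)},
\]
with constant drags $k_\pm$. Eqs.~\eqref{eq:mass} and \eqref{eq:fric} become
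\[
f_\pm'=-\tfrac12\varepsilon\alpha P_\pm,\qquad(P_\pm^2)'=-2k_\pm f_\pm|f_\pm| .
\]
Regard $\hat p_\pm$ as functions of $y$. We solve this system with
$P_\pm(0)=\hat p_\pm(0)$ and $f_\pm(0)=\pm1+\varepsilon\eta/2$, where
$\eta=1+\alpha^{-1/2}$. We choose $k_\pm$ so that
$P_\pm(\ell)=e^{\varepsilon\ell}\hat p_\pm(\ell)$. The implicit function theorem
allows this for small $\varepsilon$, because at $\varepsilon=0$ we have
$P_\pm(\ell)^2=\hat p_\pm(0)^2\mp2k_\pm\ell$ and $k_\pm=1$ is a solution. The
compression ratios are then those of the scenario, with nodal pressures $A_j$.

Along the link, $f_\pm=\pm1+\varepsilon(\eta/2+O(1/\alpha))+O(\varepsilon^2)$.
Integrating the equation for $P_\pm^2$ over the link gives
\[
\ln k_\pm=\mp\varepsilon\big(1+\eta+O(1/\alpha)\big)+O(\varepsilon^2),
\]
so \eqref{eq:adm} holds. Integrating it up to $y$ then gives
$\ln(P_\pm/\hat p_\pm)=\varepsilon\,O(\ell)+O(\varepsilon^2)$. Since
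$A_j(0)\le e^{-\varepsilon}$ and $A_0(t)\le1$, we have $p\le\hat p$ initially and at
the terminal.

Let $f=f_++f_-$. Then $f(0)=\varepsilon\eta$ and
$f(\ell)=\varepsilon\eta-\varepsilon\alpha\ell(1+O(\ell))+O(\varepsilon^2)>0$. The
production at the last node is therefore negative. At an interior node $x_{j+1}$ it
equals
\[
s_jA_j\big(e^{(\varepsilon-\alpha)\ell}f(0)-f(\ell)\big)
=s_jA_j\Big(\varepsilon\alpha\ell\big(1-\eta+O(1/\alpha)\big)
+O(\varepsilon^2)\Big)<0 .
\]
As $\hat q=0$, the data are $K$-below those of the scenario for every $K$. At the
last node and $t=Q$ we have $\ln(p/\hat p)=\varepsilon(\alpha Q/2-1)$, and
\eqref{eq:K0} completes the proof.
\end{proof}

\section{Illustration with Blends of Hydrogen and Natural Gas}\label{sec:blend}

Consider an ideal mixture at temperature $T_0$ in a horizontal pipe of diameter
$d_e$ and friction factor $\zeta_e$. Let species $m$ have molar mass
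$\mathcal M_m$ and partial density $\varrho_m$, and let $R_g$ be the gas constant.
The friction-dominated model of \cite{BKZ} reads
\[
\partial_t\varrho_m+\partial_x(\varrho_mv)=0,\qquad
p=R_gT_0\sum_m\frac{\varrho_m}{\mathcal M_m},\qquad
\partial_xp=-\frac{\zeta_e}{2d_e}\Big(\sum_m\varrho_m\Big)v|v| .
\]
Dividing the first equation by $\mathcal M_m$ and summing gives
Eq.~\eqref{eq:mass}, with $s_e$ equal to the cross-section divided by $R_gT_0$. The
last equation is Eq.~\eqref{eq:fric} with
\[
k(x,t)=\frac{\zeta_e\,\mathcal M(x,t)}{2d_eR_gT_0},
\]
where $\mathcal M$ is the local mean molar mass. Each species is balanced at the
nodes, and hence so is the number of moles. In molar variables the composition
therefore appears only in the drag. A demand stated in units of mass or energy
becomes a molar demand in a known interval.

Suppose that $\mathcal M$ stays in $[\mathcal M_{\min},\mathcal M_{\max}]$. Taking a
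single nominal gas of molar mass $\sqrt{\mathcal M_{\min}\mathcal M_{\max}}$ gives
$\kappa=\sqrt{\mathcal M_{\max}/\mathcal M_{\min}}$. The whole range from pure
methane to pure hydrogen has $\kappa\approx2.82<4$. Corollary~\ref{cor:two} thus
applies to such blends for any mixing rule at the nodes, whether or not the
response is chaotic. Uncertainty in the friction factors can be included in
$\kappa$ as well.

The factor is a worst-case guarantee, and it can be large. Gas moving at $8$~m/s
and losing a quarter of its pressure per $100$~km accumulates $Q\approx2$ in a day.
With $\ln W=19$, Eq.~\eqref{eq:K} gives $K_0\approx1.05$ for a hydrogen mole
fraction between $9\%$ and $11\%$, where $\sigma\approx0.0048$. It gives
$K_0\approx1.6$ for a fraction anywhere between $0$ and $20\%$, where
$\sigma\approx0.049$. Corollary~\ref{cor:leak} offers an alternative that uses the
local loss rate of the given network in place of its maximum.

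\section{Path Forward}

For friction-dominated flows of ideal gas mixtures, two nominal scenarios still
bound all transient pressures, up to an explicit factor. Three questions remain.
\begin{itemize}
\item The drag field in Theorem~\ref{thm:sharp}(a) is not required to be
transported by the flow. The one in part (b) has a fixed gas in each pipe, but as a
blend it needs stations that exchange gas at the pipe inlets. We have not
determined the best margin when the composition is set at a few sources and
otherwise changes only by mixing.
\item The proof uses invariance under a common scaling of pressures and flows. Real
gas laws and compressors that hold their outlet pressure lack this invariance.
Inertia and gravity are not covered either.
\item The constant in $W$ was not optimized. A numerical study of
Corollary~\ref{cor:leak} on transmission networks would show how much pressure
range the guarantee costs in practice.
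\end{itemize}

\end{document}
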